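# Interpolating between Ex-Ante Fairness and Ex-Ante Welfare

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair-to-welfare interpolation asks for a lottery of maximum welfare within total variation distance $\alpha$ of a fair mechanism that can only be sampled. Known algorithms require welfare to be linear in the lottery. This excludes the Nash and egalitarian welfare of the agents' expected utilities.

We determine what these objectives cost in samples. Suppose that the agents have known nonnegative utilities, forming a matrix of rank at most $d$, and that welfare is the power mean with exponent $1-\eta$. For $d\ge2$, $\alpha\le1/2$ and $\varepsilon$ at most a small constant times $\min\{1,\eta\}$, the optimal sample budget for exact $\alpha$-fairness and a $(1-\varepsilon)$-approximation is
$$\Theta\Big(\frac{d}{\alpha\varepsilon}\min\Big\{\eta,\frac1\varepsilon\Big\}+\frac{\alpha}{\varepsilon^2}\Big).$$
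The egalitarian budget, of order $d/(\alpha\varepsilon^2)$, suffices for every nonnegative continuous monotone concave welfare function. For Nash welfare we also find the exact ratio of the one-sample algorithm Simple-Mix, run with an optimal lottery. The ratio tends to $e^{-1/e}$ as $\alpha\to0$. For small $\alpha$ and a large number $n$ of agents, exceeding $e^{-1/e}$ by a constant requires a budget of $\Omega(n/\alpha)$.

## 1 Introduction

Lotteries are used to allocate indivisible resources because they can be fair before the draw even when no outcome is fair after it. Høgsgaard, Karras, Ma, Rathi and Schwiegelshohn [HKM+23] asked how much welfare can be gained by changing such a lottery slightly. In their problem of *fair-to-welfare interpolation* (FWI), an algorithm samples from a *fair prior*, and the law of its output must be within total variation distance $\alpha$ of that prior. Given an exact welfare maximizer, their algorithm $\varepsilon$-Mix obtains a $1-\varepsilon$ fraction of the optimum from $O(\log(2/\varepsilon)/((1-\alpha)\varepsilon^2))$ samples. Their algorithm Simple-Mix obtains $3/4$ from one sample.

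These guarantees measure fairness before the draw but welfare after it: each outcome has a value, and a lottery is worth its expected value. For inequality-averse objectives, this measure can miss the benefit of randomizing. If one item is allocated between two agents, every outcome has zero Nash welfare, so every lottery is worth zero. The Nash welfare of the *expected* utilities, on the other hand, selects the fair coin. This ex-ante objective is mentioned in [HKM+23, Section 4.2], but the welfare theorems there are proved for linear objectives.

We ask whether interpolation is possible when welfare, too, is measured ex ante, and how many samples it takes. Samples can no longer be ranked individually. The worth of an outcome depends on which agents the prior serves poorly, and an agent may owe all her utility to outcomes too rare to observe.

### Our Contribution

Let $d$ bound the rank of the utility matrix. One may always take $d$ to be the number of agents.

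- **An algorithm.** Concave-Mix is exactly $\alpha$-fair and needs $O(d/(\alpha\varepsilon^2))$ samples for every nonnegative continuous monotone concave welfare function. For the power mean with exponent $1-\eta$, it needs $O(1+\eta d/(\alpha\varepsilon)+\alpha/\varepsilon^2)$ (Theorem 3.1). Neither bound depends on the range of the utilities. For homogeneous welfare functions, the algorithm can work with an approximate maximizer of weighted utilitarian welfare and essentially keeps its factor (Proposition 3.6).
- **Matching lower bounds.** For $d\ge2$, $\alpha\le1/2$ and small $\varepsilon$, the better of these bounds is tight for every $\eta\in(0,\infty]$ (Theorem 4.1). The optimal budget is thus $\Theta(d/(\alpha\varepsilon)+\alpha/\varepsilon^2)$ for Nash welfare and $\Theta(d/(\alpha\varepsilon^2))$ for egalitarian welfare. In contrast to the linear case, it can grow with the population, and it diverges as $\alpha\to0$.
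- **One sample.** We determine the Nash welfare ratio of Simple-Mix, run with an optimal lottery, for every $\alpha$ (Theorem 5.1). As $\alpha\to0$ and $n\to\infty$, no algorithm with budget $o(n/\alpha)$ does better (Theorem 5.2).
- **Individual fairness.** Suppose that both the output and the benchmark must keep a $1-\alpha$ fraction of every outcome's probability. For $d\ge2$, $\alpha\le1/3$ and small $\varepsilon$, the optimal *expected* number of samples is then $\Theta(\frac d\varepsilon\min\{\eta,1/\varepsilon\})$, whatever the value of $\alpha$ (Theorem 5.3).

As in [HKM+23], the prior is an arbitrary distribution, and the lower bounds are for worst-case priors.

### Additional Related Work

Sample access and ex-ante power means have been studied together in online allocation. For prophet inequalities, Dütting, Feldman and Molina [DFM26] obtain a constant ratio from $O(n\log n)$ samples per distribution when $\eta\le1$. When $\eta>1$, they show that no finite sample improves on $1/n$. Yang, Kumar and Kroer [YKK26] obtain $\tilde O(1/T)$ average regret for finite $\eta$ and $T$ items of bounded value. Cousins [Cou21] shows that estimating weighted Nash welfare can require arbitrarily many samples. These models do not constrain the distance to a prior. In FWI the algorithm may add mass to any outcome, which lets it compensate for what it has not seen.

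Uniform convergence with relative error $\varepsilon$ at scale $\alpha$ is known to hold with $O(d\log(1/\alpha)/(\alpha\varepsilon^2))$ samples [LLS01]. Our argument avoids the logarithm and also gives the $1/\varepsilon$ term for power means. It corrects the sampling error linearly, as calibration estimators do in survey sampling [DS92], and then truncates the correction. The fairness proof follows the one for $\varepsilon$-Mix. Our main lower bound dominates an unbiased distribution by the average of two oppositely biased ones, a device reminiscent of [CR12].

## 2 Notation and Framework

Let $\mathcal S$ be a finite set of solutions and $\Delta$ the set of lotteries on it. For a function $g$ and a signed measure $\mu$ on $\mathcal S$, write $g(\mu)=\sum_i\mu_ig(i)$. The product $g\mu$ is the measure with entries $g(i)\mu_i$, and $\mathbf 1_i$ is the point mass at $i$.

Each agent $a\in[n]$ has a known utility $u_a:\mathcal S\to\mathbb R_{\ge0}$ that is not identically zero. These functions span a space of dimension at most $d$. A *welfare function* is a continuous, concave, nondecreasing map $W:\mathbb R_{\ge0}^n\to\mathbb R_{\ge0}$. It satisfies $W(tv)\ge tW(v)$ for $t\in[0,1]$. The *ex-ante welfare* of a lottery is
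$$V(p)=W(u(p)),\qquad u(p)=(u_1(p),\dots,u_n(p)).$$

The power means are $W_\eta(v)=(\frac1n\sum_av_a^{1-\eta})^{1/(1-\eta)}$ for $\eta>0$. As limits, $W_1$ is Nash welfare and $W_\infty=\min$ is egalitarian welfare. They are nonincreasing in $\eta$ and at most the arithmetic mean. For finite $\eta$, put $\psi_\eta(y)=(y^{1-\eta}-1)/(1-\eta)$, with $\psi_1=\ln$. This is also nonincreasing in $\eta$, and Taylor's formula gives
$$\psi_\eta(y)=y-1-\eta(y-1)^2\int_0^1(1-t)\big(1+t(y-1)\big)^{-\eta-1}\,dt.\tag{1}$$

Fix $\alpha\in(0,1)$, and let $\beta=1-\alpha$ and $B(p)=\{q\in\Delta:\mathrm{TV}(q,p)\le\alpha\}$. The entrywise minimum of $p$ and $q$ has mass $1-\mathrm{TV}(q,p)$. Hence $q\in B(p)$ if and only if
$$q=kp+\alpha\nu\quad\text{for some }\nu\in\Delta\text{ and }k:\mathcal S\to[0,1]\text{ with }k(p)=\beta.\tag{2}$$

An algorithm draws independent samples from the unknown prior $p^f$ and returns one solution. It is *$\alpha$-fair* if, for every prior, the law $q$ of its output lies in $B(p^f)$. It has *ratio* $\rho$ if, for every prior, $V(q)\ge\rho V(p^*)$, where $p^*$ maximizes $V$ over $B(p^f)$. Its *budget* is the largest number of samples that it may draw.

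## 3 Interpolating Between Fairness and Ex-Ante Welfare

**Theorem 3.1.** *For every $\alpha\in(0,1)$, $s\ge1$ and welfare function $W$, Concave-Mix with $s$ samples is $\alpha$-fair and has ratio at least*
$$1-\sqrt{\frac d{\alpha s}}-\sqrt{\frac\alpha s}.\tag{3}$$
*If $W=W_\eta$ with $0<\eta<\infty$, its ratio is also at least*
$$1-\frac{3\eta d}{\alpha s}-\sqrt{\frac\alpha s}.\tag{4}$$

The algorithm solves the problem for the empirical distribution. The difficulty in the analysis is that this distribution can misrepresent some agents' utilities by an arbitrary factor. We show that a small added mass compensates all these agents at once.

> **Algorithm 1: Concave-Mix**
>
> 1. Draw $s$ samples from $p^f$, and let $\hat p$ be their empirical distribution.
> 2. Compute a maximizer $\hat q$ of $V$ over $B(\hat p)$.
> 3. Return a solution drawn from $\hat q$.

The output has law $\mathbb E\hat q$, so the theorem follows from two lemmas.

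**Lemma 3.2.** *We have $\mathbb E\hat q\in B(p^f)$ and $V(\mathbb E\hat q)\ge\mathbb EV(\hat q)$.*

**Lemma 3.3.** *The expectation $\mathbb EV(\hat q)$ is at least $V(p^*)$ times (3). For $W=W_\eta$ with $\eta$ finite, it is also at least $V(p^*)$ times (4).*

*Proof of Lemma 3.2.* Since $\mathbb E\hat p=p^f$, convexity gives $\mathrm{TV}(\mathbb E\hat q,p^f)\le\mathbb E\,\mathrm{TV}(\hat q,\hat p)\le\alpha$. The second assertion is Jensen's inequality. ∎

For Lemma 3.3, write $p^*=kp^f+\alpha\nu$ as in (2), and set
$$u_a^*=u_a(p^*),\qquad X_a=u_a(k\hat p+\alpha\nu).$$
Thus $X_a\ge0$ and $\mathbb EX_a=u_a^*$. We use the inner product $\langle g,g'\rangle=\sum_ip_i^*g(i)g'(i)$ for functions on the support of $p^*$. Choose an orthonormal basis $(\varphi_\ell)$ for the span of the utilities on this support. It has at most $d$ elements. The error $\mu=k(p^f-\hat p)$ almost surely vanishes outside the support. Define $h=\sum_\ell\varphi_\ell(\mu)\varphi_\ell$. Then
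$$\langle h,u_a\rangle=u_a^*-X_a\quad\text{for all }a,\qquad\mathbb E\|h\|^2=\frac1s\sum_\ell\mathrm{Var}_{p^f}(k\varphi_\ell)\le\frac ds,\tag{5}$$
where the inequality uses $k^2p^f\le p^*$.

**Claim 3.4.** *Let $\delta\in(0,\infty]$ and*
$$\Gamma=(k(\hat p)-\beta)_++\frac{\|h\|^2}{4\alpha\delta}.$$
*Some $\tilde q\in B(\hat p)$ satisfies*
$$u_a(\tilde q)\ge\frac{\max\{X_a,(1-\delta)u_a^*\}}{1+\Gamma}\quad\text{for every }a,$$
*where the maximum means $X_a$ if $\delta=\infty$. Moreover, $\mathbb E\Gamma\le\frac12\sqrt{\alpha/s}+d/(4\alpha\delta s)$.*

*Proof.* Let $\pi=(h-\delta)_+p^*$, with $\pi=0$ if $\delta=\infty$. Since $(x-\delta)_+\le x^2/(4\delta)$, the mass of $\pi$ is at most $\|h\|^2/(4\delta)$. Utilities are nonnegative, so $u_a(\pi)\ge0$. For finite $\delta$, they also satisfy
$$X_a+u_a(\pi)\ge X_a+\langle h-\delta,u_a\rangle=(1-\delta)u_a^*.$$
The measure
$$\frac{k\hat p}{1+\Gamma}+\frac{\alpha\nu+\pi}{1+\Gamma}$$
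therefore has the required utilities. Its total mass is at most $1$. Its first summand is at most $\hat p$ entrywise, and its second has mass at most $\alpha$. Increase the first summand towards $\hat p$ until the total mass is $1$. The resulting lottery $\tilde q$ satisfies $\sum_i(\tilde q_i-\hat p_i)_+\le\alpha$.

Finally, $k(\hat p)$ has mean $\beta$ and variance at most $\alpha/s$. The positive part of a centered variable has expectation at most half its standard deviation. Together with (5), this bounds $\mathbb E\Gamma$. ∎

For (4), we also use the optimality of $p^*$. Let $W=W_\eta$ with $\eta$ finite. Every $u_a^*$ is then positive. For $\eta\ge1$, the welfare would otherwise be zero, although a uniform $\nu$ makes it positive. For $\eta<1$, the function $y^{1-\eta}$ has infinite slope at zero, so a small change to $\nu$ would increase the welfare. Put
$$Y_a=\frac{X_a}{u_a^*},\qquad\omega_a=\frac{(u_a^*)^{1-\eta}}{\sum_b(u_b^*)^{1-\eta}},\qquad g=\sum_a\omega_a\frac{u_a}{u_a^*}.$$

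**Claim 3.5.** *We have $g\le1/\alpha$ on $\mathcal S$, and $\mathbb E\sum_a\omega_a(Y_a-1)^2\le d/(\alpha s)$.*

*Proof.* The function $g$ is the gradient of $\ln V$ at $p^*$, and $g(p^*)=1$. Moving $\nu$ towards any $\mathbf 1_i$ preserves feasibility. Hence $g(i)\le g(\nu)\le g(p^*)/\alpha=1/\alpha$.

By (5), $1-Y_a$ is the mean of $h$ under the probability measure $u_ap^*/u_a^*$. Jensen's inequality gives $(1-Y_a)^2\le\langle h^2,u_a/u_a^*\rangle$. Therefore $\sum_a\omega_a(1-Y_a)^2\le\langle h^2,g\rangle\le\|h\|^2/\alpha$, and (5) applies. ∎

*Proof of Lemma 3.3.* For (3), take $\delta=\frac12\sqrt{d/(\alpha s)}$. We may assume $\delta<1$, as the bound is otherwise trivial. Claim 3.4 gives
$$V(\hat q)\ge\frac{1-\delta}{1+\Gamma}V(p^*)\ge(1-\delta-\Gamma)V(p^*),$$
and $\mathbb E\Gamma\le\frac12\sqrt{\alpha/s}+\delta$. This proves (3).

For (4), take $\delta=1/(4\eta)$ if $\eta\ge1/2$, and $\delta=\infty$ otherwise. In both cases, the integral in (1) is at most $2$ for $y\ge\max\{0,1-\delta\}$. Indeed, in the first case it is at most $\frac12(1-\delta)^{-3\eta}\le\frac12\cdot4^{3/4}$, because $1-\delta\ge4^{-\delta}$ for $\delta\le1/2$. In the second it is at most $\int_0^1(1-t)^{-\eta}dt\le2$.

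Let $\tilde Y_a=\max\{Y_a,1-\delta\}$, and let $G$ be the weighted power mean defined by $\psi_\eta(G)=\sum_a\omega_a\psi_\eta(\tilde Y_a)$. Claim 3.4 gives $V(\hat q)\ge V(p^*)\,G/(1+\Gamma)$. Since $\tilde Y_a\ge Y_a$ and $|\tilde Y_a-1|\le|Y_a-1|$, equation (1) and Claim 3.5 give
$$\mathbb E\psi_\eta(G)\ge\mathbb E\sum_a\omega_a\big(Y_a-1-2\eta(Y_a-1)^2\big)\ge-\frac{2\eta d}{\alpha s}.\tag{6}$$

If $\eta\ge1/2$, the AM–GM inequality yields
$$\frac G{1+\Gamma}\ge2\sqrt G-1-\Gamma=1+\psi_{1/2}(G)-\Gamma\ge1+\psi_\eta(G)-\Gamma.$$
Here $\mathbb E\Gamma\le\frac12\sqrt{\alpha/s}+\eta d/(\alpha s)$, so (4) follows.

If $\eta<1/2$, then $\Gamma\le\alpha$ and $G\le\bar Y:=\sum_a\omega_aY_a$. Hence
$$\frac G{1+\Gamma}\ge G-\bar Y\Gamma\ge1+\psi_\eta(G)-\Gamma-\alpha(\bar Y-1)_+.$$
The variable $\bar Y=g(k\hat p+\alpha\nu)$ has mean $1$ and variance at most $\|g\|^2/s\le1/(\alpha s)$. Each of the two subtracted terms thus has expectation at most $\frac12\sqrt{\alpha/s}$. Now (4) follows from (6). ∎

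### 3.1 Approximate welfare-maximizing mechanisms

Step 2 need not enumerate $\mathcal S$. Suppose that a mechanism $\mathcal M_\lambda$, given weights $w\in\mathbb R^n_{\ge0}$, returns a solution $i$ with $w\cdot u(i)\ge\lambda\max_jw\cdot u(j)$. The standard no-regret reduction then applies.

**Proposition 3.6.** *Let $W$ be a nonzero positively homogeneous welfare function, and let $\varepsilon\in(0,1/2)$. One can find $\bar q\in B(\hat p)$ with $V(\bar q)\ge\lambda(1-2\varepsilon)V(\hat q)$ using $\mathrm{poly}(n,1/(\alpha\lambda\varepsilon))$ calls to $\mathcal M_\lambda$ and Euclidean projections onto the convex set $D\subset\mathbb R^n$ defined below.*

Using $\bar q$ in place of $\hat q$ preserves $\alpha$-fairness and multiplies the ratios in Theorem 3.1 by $\lambda(1-2\varepsilon)$.

*Proof.* Call $\mathcal M_\lambda$ for each agent alone to obtain solutions $A_a$. Rescale the utilities, and the arguments of $W$ accordingly, so that $u_a(A_a)=1$. Then $u_a\le1/\lambda$. Put $q^0=\beta\hat p+\frac\alpha n\sum_a\mathbf 1_{A_a}$ and $M=W(1,\dots,1)$, so that $\alpha M/n\le V(\hat q)\le M/\lambda$. Let $R=nM/(\alpha\lambda\varepsilon)$ and
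$$D=\{w\ge0:\ \|w\|_1\le R,\ \ w\cdot v\ge W(v)\text{ for all }v\ge0\}.$$
Suppose that $q\in B(\hat p)$ and $q\ge\varepsilon q^0$. Then all $u_a(q)\ge\varepsilon\alpha/n$. By homogeneity, a supergradient $w$ of $W$ at $u(q)$ satisfies $w\cdot u(q)=V(q)$ and lies in $D$. Hence $V(q)=\min_{w\in D}w\cdot u(q)$.

For weights $w$, let $q^w$ keep the mass $\beta$ of $\hat p$ on which $w\cdot u$ is largest, and put mass $\alpha$ on the answer of $\mathcal M_\lambda$. By (2), every $w\in D$ satisfies $w\cdot u(q^w)\ge\lambda\,w\cdot u(\hat q)\ge\lambda V(\hat q)$.

Run projected online gradient descent on $D$ with losses $w\mapsto w\cdot u(q_t)$, where $q_t=(1-\varepsilon)q^{w_t}+\varepsilon q^0$ and $w_t$ is the current iterate. After $T$ rounds, its average regret is at most a constant times the diameter times the largest gradient norm, divided by $\sqrt T$ [Zin03]. The average $\bar q$ of the $q_t$ therefore satisfies
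$$V(\bar q)\ge(1-\varepsilon)\lambda V(\hat q)-O\Big(\frac{R\sqrt n}{\lambda\sqrt T}\Big).$$
It suffices to take $T=O(n^5/(\alpha^4\lambda^6\varepsilon^4))$. ∎

## 4 The Sample Bounds of Concave-Mix Are Tight

Write $\bar\eta=\min\{\eta,1/\varepsilon\}$.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge2$, $0<\alpha\le1/2$, $\eta\in(0,\infty]$ and $0<\varepsilon\le c_0\min\{1,\eta\}$. The least budget of an $\alpha$-fair algorithm with ratio $1-\varepsilon$ for $W_\eta$, on all instances of rank at most $d$, is*
$$\Theta\Big(\frac{d\bar\eta}{\alpha\varepsilon}+\frac\alpha{\varepsilon^2}\Big).$$
*The implied constants are absolute, and the lower bound holds for instances with at most $d$ agents.*

For the lower bound, it is not enough to show that most agents' utilities are hard to estimate. The algorithm returns a single solution, and it may serve whichever agents its sample happens to describe best. We therefore construct a property of the prior that *no* short sample, however unusual, can certify.

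**The instance.** Set
$$m=\lfloor d/2\rfloor,\qquad\kappa=\alpha/m,\qquad\gamma=8\varepsilon,\qquad\theta=\sqrt{\varepsilon/\bar\eta}\ge\varepsilon,\qquad\delta=2000\,\theta.$$
Choose $c_0$ so that $\delta\le1/20$. Let $r=\frac12-\sqrt{\frac14-\delta^2}\le2\delta^2$ and $\delta'=\delta/(1-r)$.

There are $m$ pairs of agents and a solution $\bot$ that nobody values. Pair $j$ has five solutions, which are worthless to all other agents:

| Solution | $x_j^+$ | $x_j^-$ | $y_j^+$ | $y_j^-$ | $y_j^0$ |
|---|---|---|---|---|---|
| $\kappa\,\times$ utility of the first agent | $1$ | $0$ | $1-\delta'$ | $1+\delta'$ | $1+\gamma$ |
| $\kappa\,\times$ utility of the second agent | $0$ | $1$ | $1+\delta'$ | $1-\delta'$ | $1+\gamma$ |

For $\sigma\in\{+,0,-\}^m$, define the prior $P_\sigma$ by
$$\big(P_\sigma(x_j^+),P_\sigma(x_j^-)\big)=\begin{cases}\kappa\,(\frac12\pm\delta,\ \frac12\mp\delta)&\text{if }\sigma_j=\pm,\\[2pt]\kappa\,(\frac12-r,\ \frac12-r)&\text{if }\sigma_j=0.\end{cases}$$
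The remaining mass, at least $1-\alpha$, is on $\bot$. Call pair $j$ *balanced* if $\sigma_j=0$, and let $\phi$ be the fraction of balanced pairs. For a lottery $q$, put
$$b=\frac1\alpha\sum_jq(y_j^0),\qquad b'=\frac1\alpha\sum_{j:\sigma_j\ne0}q(y_j^0).$$

The first lemma says that a good lottery uses the solutions $y_j^0$ often, but seldom for unbalanced pairs. The second says that this takes many samples. The third supplies the additive term, which does not involve $d$ or $\eta$.

**Lemma 4.2.** *Some lottery $q^\sigma$, obtained from $P_\sigma$ by moving mass $\alpha$ away from $\bot$, has the following property. Every $q\in B(P_\sigma)$ with $V(q)\ge(1-\varepsilon)V(q^\sigma)$ satisfies $b\ge\phi-1/4$ and $b'\le1/16$.*

**Lemma 4.3.** *Suppose that an algorithm's output law satisfies these two bounds for every $\sigma$. Then for some $\sigma$, with probability at least $\alpha/16$, the algorithm draws more than $T=1/(12\kappa r)=\Omega(d\bar\eta/(\alpha\varepsilon))$ samples.*

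**Lemma 4.4.** *If $6\varepsilon\le\alpha\le1/2$, an $\alpha$-fair algorithm with ratio $1-\varepsilon$ needs budget $\Omega(\alpha/\varepsilon^2)$, even for one agent.*

These lemmas imply Theorem 4.1. The upper bound is Theorem 3.1, and when $\alpha<6\varepsilon$ the term $\alpha/\varepsilon^2<36/\alpha$ is absorbed by the first term.

*Proof of Lemma 4.2.* Let $q\in B(P_\sigma)$ and $v=u(q)$, and let $\bar v$ be the mean of $v$. Put $L=\frac32-\phi r$. Let $\alpha\xi^\uparrow$ and $\alpha\xi^\downarrow$ be the total increase and the total decrease, from $P_\sigma$ to $q$, on the $x$-solutions, and let $\xi=\xi^\uparrow+\xi^\downarrow$. The $x$-solutions have mass $\alpha(1-2\phi r+\xi^\uparrow-\xi^\downarrow)$. The $y$-solutions have mass at most $\alpha(1-\xi^\uparrow)$. Hence $b\le1$ and
$$\bar v\le L-\xi/2+\gamma b,\tag{7}$$
with equality if $\xi=0$ and the $y$-solutions have mass $\alpha$.

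To construct $q^\sigma$, move mass $\kappa(1-r)$ from $\bot$ to $y_j^{\sigma_j}$ for each unbalanced pair, and mass $\kappa/(1+\gamma)$ to $y_j^0$ for each balanced pair. Every agent now has utility $\frac32-r$. Spread the rest of the mass $\alpha$ evenly over $y_1^0,\dots,y_m^0$. The utilities remain equal, (7) is tight, and the value of $b$ is at least $\phi$. Thus $V(q^\sigma)\ge L+\gamma\phi$.

Now suppose that $V(q)\ge(1-\varepsilon)V(q^\sigma)$, and put $w=W_{\bar\eta}(v)\ge V(q)$. Then
$$L+\gamma\phi-2\varepsilon\le w\le\bar v\le L-\xi/2+\gamma b.$$
This gives $b\ge\phi-1/4$. It also gives $\xi\le20\varepsilon$, $\bar v-w\le10\varepsilon$ and $1\le w\le\frac32+\gamma$.

We next show that the utilities are nearly equal. The numbers $z_a=v_a/w$ satisfy $\sum_a\psi_{\bar\eta}(z_a)=0$, and their mean is at most $1+10\varepsilon$. By (1), $z-1-\psi_{\bar\eta}(z)\ge\frac{\bar\eta}2(1-z)_+^2$. Averaging and applying Cauchy–Schwarz bounds the mean of $(1-z_a)_+$ by $\sqrt{20}\,\theta$. Since $|z-1|=z-1+2(1-z)_+$,
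$$\frac1{2m}\sum_a|v_a-w|\le w\,(10\varepsilon+2\sqrt{20}\,\theta)\le38\,\theta.\tag{8}$$

Fix a pair with $\sigma_j=+$; the other sign is symmetric. Let $v_+$ and $v_-$ be the utilities of its first and second agents. Put $q_\tau=q(y_j^\tau)/\kappa$ and $\xi_\pm=(q(x_j^\pm)-P_\sigma(x_j^\pm))/\kappa$. From the table,
$$v_\pm-\xi_\pm-(\tfrac32-r)=(q_+-1+r)(1\mp\delta')+q_-(1\pm\delta')+q_0(1+\gamma).$$
Multiply the first equation by $1+\delta'$ and the second by $1-\delta'$, and subtract. The right side becomes $4\delta'q_-+2\delta'(1+\gamma)q_0\ge2\delta'q_0$. Using $w-(\frac32-r)\le r+\gamma$ on the left side, we obtain
$$q_0\le\frac{|v_+-w|+|v_--w|+|\xi_+|+|\xi_-|}{\delta}+r+\gamma.$$
Sum over the unbalanced pairs and divide by $m$. By (8),
$$b'\le\frac{76\theta+20\varepsilon}\delta+r+\gamma\le0.048+0.005+0.001<\frac1{16}.\qquad∎$$

*Proof of Lemma 4.3.* Choose the $\sigma_j$ independently, taking the values $+,0,-$ with probabilities $\frac14,\frac12,\frac14$. Then $\mathbb Eb\ge1/4$ and $\mathbb Eb'\le1/16$.

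Fix $j$ and the other coordinates of $\sigma$, and let $P_+,P_0,P_-$ be the three possible priors. By the choice of $r$, we have $\sqrt{P_+(i)P_-(i)}=P_0(i)$ for all $i\ne\bot$. Also $P_\pm(\bot)=P_0(\bot)-2\kappa r$ and $P_0(\bot)\ge1/2$. Therefore
$$\sqrt{P_+(i)P_-(i)}\ge(1-6\kappa r)P_0(i)\quad\text{for every solution }i.\tag{9}$$
Consequently, *every* sequence $Z$ of at most $T$ samples satisfies
$$\tfrac12\big(P_+(Z)+P_-(Z)\big)\ge\sqrt{P_+(Z)P_-(Z)}\ge\tfrac12P_0(Z).$$

Let $I$ be the output and $N$ the number of samples drawn. Sum the last inequality over the sequences on which the algorithm stops and returns $y_j^0$. Averaging over its coins and the other coordinates of $\sigma$ gives
$$\Pr[I=y_j^0,\ \sigma_j=0,\ N\le T]\le2\Pr[I=y_j^0,\ \sigma_j\ne0].$$
Summing over $j$ yields $\alpha\,\mathbb Eb\le\Pr[N>T]+3\alpha\,\mathbb Eb'$. Hence $\Pr[N>T]\ge\alpha/16$. ∎

*Proof of Lemma 4.4.* Take two solutions, with utilities $0$ and $1$. Let $Q_x$ put mass $x$ on the first, and let $H(x)$ be the probability that the algorithm returns it under $Q_x$. The two guarantees give $x-\alpha\le H(x)\le(x-\alpha)_++\varepsilon$.

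Put $t=6\varepsilon$ and $C=1+t^2/(\alpha\beta)$. Entrywise, $Q_{\alpha+t}^2=C\,Q_\alpha Q_x$ for $x=(\alpha+t)^2/(\alpha C)\le\alpha+3t$. If the budget is $s$, then Cauchy–Schwarz over sequences of $s$ samples gives
$$36\varepsilon^2\le H(\alpha+t)^2\le C^sH(\alpha)H(x)\le19\varepsilon^2C^s.$$
Thus $s\ge\ln(36/19)\,\alpha\beta/t^2$. ∎

## 5 Simple Mixing for Ex-Ante Welfare

Let $\nu^*$ maximize ex-ante Nash welfare over all of $\Delta$. With this lottery as its welfare-maximizing mechanism, Simple-Mix [HKM+23] draws from $\nu^*$ with probability $\alpha$ and from $p^f$ otherwise. Its law $p^s=\beta p^f+\alpha\nu^*$ is $\alpha$-fair.

**Theorem 5.1.** *For every $\alpha\in(0,1)$, the worst-case Nash welfare ratio of Simple-Mix, over all numbers of agents, is exactly*
$$\rho(\alpha)=\min_{0\le f\le1}f^f\Big(\beta+\frac{\alpha(1-f)}\beta\Big)^{1-f}.$$

**Remark.** The expression in parentheses is at least $1-f$, so $\rho(\alpha)\ge1/2$. Numerically, $\min_\alpha\rho(\alpha)\approx0.671$, against $3/4$ for linear welfare. As $\alpha\to0$, $\rho(\alpha)$ tends to $\min_ff^f=e^{-1/e}$.

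*Proof.* Write $p^*=kp^f+\alpha\nu$, and put
$$y_a=\frac{u_a(kp^f)}{u_a(\nu^*)},\qquad z_a=\frac{\alpha u_a(\nu)}{u_a(\nu^*)},\qquad U_a=y_a+z_a>0,\qquad t_a=\frac{z_a}{U_a}.$$
First-order optimality of $\nu^*$ says that $\frac1n\sum_au_a(q)/u_a(\nu^*)\le1$ for all $q\in\Delta$. So the $y_a$ have mean at most $\beta$, and the $z_a$ have mean at most $\alpha$. Moreover,
$$\frac{u_a(p^s)}{u_a(\nu^*)}\ge\alpha+\beta y_a=t_a\alpha+(1-t_a)(\alpha+\beta U_a).$$
Concavity of the logarithm now gives
$$\ln\frac{u_a(p^s)}{u_a(p^*)}\ge t_a\ln\frac\alpha{U_a}+(1-t_a)\ln\Big(\beta+\frac\alpha{U_a}\Big).$$
Both logarithms on the right are convex and decreasing in $U_a$. Let $f$ be the mean of the $t_a$. Apply Jensen's inequality to the two terms, with weights $t_a$ and $1-t_a$ respectively. Since $t_aU_a=z_a$ and $(1-t_a)U_a=y_a$, we get
$$\ln\frac{V(p^s)}{V(p^*)}\ge f\ln f+(1-f)\ln\Big(\beta+\frac{\alpha(1-f)}\beta\Big).$$

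For tightness, allocate one item that every agent values at $1$, so that $\nu^*$ is uniform. Fix a set $F$ of $fn$ agents. The prior discards the item with probability $\alpha$ and otherwise gives it to a uniform agent outside $F$. Giving the discarded mass evenly to $F$ is $\alpha$-fair. Compared with that lottery, Simple-Mix multiplies utilities by $f$ inside $F$ and by $\beta+\alpha(1-f)/\beta$ outside $F$. Every rational $f\in(0,1)$ can occur. ∎

### 5.1 Improving on Simple-Mix takes linearly many samples

By Theorem 3.1, $O(n/\alpha)$ samples give any fixed ratio below $1$. For small $\alpha$ and large $n$, a budget of smaller order is asymptotically no better than a single sample.

**Theorem 5.2.** *For every $\zeta>0$ there is $c>0$ such that the following holds for $\alpha\le c$ and $n\ge1/c$. No $\alpha$-fair algorithm with budget at most $cn/\alpha$ has Nash welfare ratio $e^{-1/e}+\zeta$ on all instances with $n$ agents.*

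*Proof.* Let $K$ be large, $c=1/(2K^3)$ and $\kappa=\alpha/n$. Agent $a$ has two solutions $x_a$ and $y_a$, worth $1/(K\kappa)$ and $1/\kappa$ to her and nothing to the others. A random set $F$ contains each agent independently with probability $1/e$. The prior puts mass $K^2\kappa$ on each $x_a$ with $a\notin F$. The rest, at least $1/2$, is on a worthless solution $\bot$.

Let $\phi=|F|/n$, let $q$ be the output law given $F$, and let $b=\frac1\alpha\sum_{a\in F}q(y_a)$. Suppose that $0<\phi<1$. Moving mass $\alpha$ from $\bot$ evenly to the $y_a$ with $a\in F$ gives welfare $\phi^{-\phi}K^{1-\phi}$. Under $q$, fairness bounds the total utility of $F$ by $n(b+1/K)$, and that of the other agents by $n((1-\phi)K+1)$. By AM–GM within each group, the algorithm's ratio is at most
$$\Big(b+\frac1K\Big)^\phi\Big(1+\frac1{(1-\phi)K}\Big)^{1-\phi}\le\Big(b+\frac1K\Big)^\phi e^{1/K}.\tag{10}$$

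Adding an agent to $F$ multiplies the probability of any sample by at most $1+2K^2\kappa$. It thus multiplies the probability of any sequence within the budget by at most $e^{1/K}$. So the output $I$ satisfies $\Pr[I=y_a\mid a\in F]\le e^{1/K}\Pr[I=y_a]$. Fairness gives $\sum_a\Pr[I=y_a]\le\alpha$, and hence $\mathbb Eb\le e^{1/K-1}$.

By Chebyshev's inequality, $|\phi-1/e|\le1/K$ with probability at least $1-1/K$. Some such $F$ therefore has $b\le e^{1/K-1}/(1-1/K)$. For this $F$, the bound (10) is at most $e^{-1/e}+O(1/K)$. ∎

### 5.2 Keeping the ancillary fairness of Simple-Mix

Simple-Mix satisfies $p^s\ge\beta p^f$ entrywise, so every agent keeps a $\beta$ fraction of her utility under the prior [HKM+23]. Call a lottery $q$ *individually $\alpha$-fair* if $q\ge\beta p^f$. The best such lottery can be approached at an expected cost that does not depend on $\alpha$.

**Theorem 5.3.** *Let $d\ge2$, $0<\alpha\le1/3$, $\eta\in(0,\infty]$ and $0<\varepsilon\le c_0\min\{1,\eta\}$. Consider algorithms whose output law, on every instance of rank at most $d$, is individually $\alpha$-fair and has at least $1-\varepsilon$ times the $W_\eta$-welfare of the best such lottery. Their least worst-case expected number of samples is $\Theta(d\bar\eta/\varepsilon)$.*

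*Proof.* For the upper bound, return one sample from the prior with probability $\beta$. Otherwise draw $s$ samples, find $\hat\nu\in\Delta$ maximizing $V(\beta\hat p+\alpha\hat\nu)$, and return a draw from $\hat\nu$. The output law is
$$\beta p^f+\alpha\mathbb E\hat\nu=\mathbb E[\beta\hat p+\alpha\hat\nu],$$
which is individually $\alpha$-fair. By concavity, its welfare is at least $\mathbb EV(\beta\hat p+\alpha\hat\nu)$.

Apply the proof of Lemma 3.3 to the best individually $\alpha$-fair lottery, for which $k\equiv\beta$. In Claim 3.4, complete the first summand to $\beta\hat p$ and the second to mass $\alpha$. Claim 3.5 still holds, since its proof varies only $\nu$. Now $k(\hat p)=\beta$, so the terms $\sqrt{\alpha/s}$ vanish from (3) and (4). Hence $s=O(d\bar\eta/(\alpha\varepsilon))$ suffices, and the expected number of samples is $\beta+\alpha s=O(d\bar\eta/\varepsilon)$.

For the lower bound, use the instance of Section 4 with priors $P'_\sigma=(P_\sigma-\alpha\mathbf 1_\bot)/\beta$. The individually $\alpha$-fair lotteries for $P'_\sigma$ are those of the form $P_\sigma-\alpha\mathbf 1_\bot+\alpha\nu$. They lie in $B(P_\sigma)$ and include $q^\sigma$, so Lemma 4.2 applies.

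Since $\alpha\le1/3$, we have $P'_\sigma(\bot)\ge1/2$, and changing one $\sigma_j$ changes this mass by at most $3\kappa r$. Thus (9), and with it Lemma 4.3, holds for the priors $P'_\sigma$. For one of them, the expected number of samples is at least $\alpha T/16=\Omega(d\bar\eta/\varepsilon)$. ∎
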